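\documentclass[prx,twocolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\emp}{\varnothing}

\begin{document}

\title{A short proof of the wordlist equivalence test for\\
quantum and post-quantum models of classical stochastic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Machines with very different inner workings can produce statistically identical data. Riechers and Elliott showed how to recognize this for finite-dimensional classical, quantum, and `post-quantum' linear models of a process over a finite alphabet: it is enough to compare certain probabilities indexed by `sufficient' lists of history and future words. Their proof appeals to a theorem of Upper. We give a direct proof that consists of one calculation. Cut a word in two, and evaluate the left part with one model and the right part with the other. If the models pass the test, the cut can be moved without changing the result, and its two extreme positions give the two probabilities of the word. No minimal model, basis, matrix inverse, or bisimulation is needed. We also include short proofs of the accompanying bounds on word length and quantum memory dimension.
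\end{abstract}

\maketitle

\section{Introduction}

Observations rarely single out the mechanism that produced them. One sequence of random events may be explained equally well by a classical machine with hidden states, by a repeatedly measured quantum memory, or by a linear model that obeys the rules of neither. Before asking which explanation is the most economical, we must be able to tell whether two of them make the same predictions. How can finitely many comparisons guarantee agreement on infinitely many words?

This is the \emph{identifiability problem}, which goes back to Blackwell and Koopmans~\cite{BK}. Riechers and Elliott~\cite{RE} answered it for quantum hidden Markov models with a test on lists of history and future words. They rewrite each quantum model as a generalized hidden Markov model, and then invoke the corresponding theorem of Upper~\cite{Upper} for the substance of the argument.

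Tests of this shape have been justified in two ways. One is to reconstruct a minimal model from the tested probabilities, as in the work of Faigle and Sch\"onhuth~\cite{FS}; Kiefer~\cite{Kiefer} gives a concise account of the construction. The other comes from the W-method of conformance testing~\cite{Vas,Chow}, in which the states of two machines are matched and the matching is shown to survive each transition. The W-method has recently been extended to weighted and more general automata~\cite{KR,KKMR}.

Here, we prove the test without building a model or matching states. We write down one number, which depends on a word and on a place where that word is cut, and observe that the place is irrelevant. The contribution is this proof. The test is known, as are the bounds that we derive alongside it.

Sec.~\ref{sec:framework} fixes the models and notation. Sec.~\ref{sec:equiv} proves the main theorem of Ref.~\cite{RE} (their Thm.~1), deduces its corollaries, and compares the argument with earlier ones. Sec.~\ref{sec:bound} treats the bounds on quantum memory. None of the proofs relies on a cited result.

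\section{Framework}
\label{sec:framework}

\subsection{Stochastic Processes}

Let $\X$ be a finite alphabet and $\X^*$ the set of finite words over it, including the empty word $\emp$. We describe a \emph{process} by the probability $P(w)$ that its output begins with $w$. Thus $P\geq0$, $P(\emp)=1$, and $\sum_{x\in\X}P(wx)=P(w)$. Stationarity is not assumed. When $P(u)>0$, we write $P(v|u)=P(uv)/P(u)$.

\subsection{HMMs, GHMMs, and QHMMs}

A \emph{linear model} $\M$ of a process $P$ consists of a real vector space $V$ of finite dimension $n$, an initial vector $\sigma_0\in V$, linear maps $(A_x)_{x\in\X}$ on $V$, and a linear functional $\tau$, such that
\begin{equation}
P(w)=\tau A_w\sigma_0 .
\end{equation}
Here $A_\emp$ is the identity and $A_{uv}=A_vA_u$.

In a \emph{generalized hidden Markov model} (GHMM), $V$ consists of row vectors, $A_x$ is right multiplication by a matrix $T^{(x)}$, and $\tau$ is right multiplication by a column $\ones$ that is fixed by $\sum_xT^{(x)}$. These are the post-quantum models. An ordinary \emph{hidden Markov model} (HMM) is the case in which all entries are non-negative and $\ones$ is the all-ones column.

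In a \emph{quantum hidden Markov model} (QHMM) of memory dimension $d$, $V$ is the space of Hermitian $d\times d$ matrices, so that $n=d^2$. The vector $\sigma_0$ is a density matrix, $\tau=\tr$, and
\begin{equation}
A_x(\rho)=\sum_k K_{xk}\rho K_{xk}^\dagger,\qquad
\sum_{x,k}K_{xk}^\dagger K_{xk}=I .
\end{equation}

\section{When do two models agree?}
\label{sec:equiv}

We first recall the wordlists of Refs.~\cite{Upper,RE}. A \emph{wordlist} is a set of words. All linear combinations below have finitely many non-zero terms.

\begin{Def}
The \emph{history space} and \emph{future space} of $\M$ are
\begin{align*}
\mathcal{H}&=\spn\{A_u\sigma_0:u\in\X^*\},\\
\mathcal{F}&=\spn\{\tau A_v:v\in\X^*\}.
\end{align*}
An element of either is \emph{inert} if it pairs to zero with every element of the other.
\end{Def}

\begin{Def}
A history wordlist $H$ is \emph{sufficient} for $\M$ if the vectors $A_h\sigma_0$ with $h\in H$, together with the inert vectors, span $\mathcal{H}$. A future wordlist $F$ is \emph{sufficient} for $\M$ if the functionals $\tau A_f$ with $f\in F$, together with the inert functionals, span $\mathcal{F}$.
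\end{Def}

These definitions can be read as statements about probabilities alone. The vector $A_u\sigma_0-\sum_hc_hA_h\sigma_0$ is inert exactly when every $\tau A_v$ annihilates it, that is, when $P(uv)=\sum_hc_hP(hv)$ for all $v$. Words $h$ of probability zero contribute nothing to this sum and can be omitted. Setting $a_h(u)=c_hP(h)$, we see that $H$ is sufficient exactly when there are coefficients $a_h(u)$ with
\begin{equation}
P(uv)=\sum_{h\in H}a_h(u)\,P(v|h)\quad\text{for all }u,v.
\tag{H}\label{eq:H}
\end{equation}
Likewise, applying $\tau A_v-\sum_fb_f(v)\,\tau A_f$ to each $A_u\sigma_0$ shows that $F$ is sufficient exactly when there are coefficients $b_f(v)$ with
\begin{equation}
P(uv)=\sum_{f\in F}P(uf)\,b_f(v)\quad\text{for all }u,v.
\tag{F}\label{eq:F}
\end{equation}

When comparing the conditional probabilities of two models, we skip histories that are impossible in both. A history that is possible in only one already separates the processes, and counts as a failed comparison.

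\begin{thm}
\label{thm:main}
Let $\M$ and $\M'$ be linear models of processes $P$ and $P'$ over $\X$. Let $H$ be a sufficient history wordlist for $\M$, and $F$ a sufficient future wordlist for $\M'$. Then $P=P'$ if and only if, for all $h\in H$, $f\in F$, and $x\in\X$,
\begin{enumerate}
\item $P(f|h)=P'(f|h)$,
\item $P(xf|h)=P'(xf|h)$, and
\item $P(f)=P'(f)$.
\end{enumerate}
\end{thm}

{\bf Proof.} The conditions are clearly necessary, so suppose that they hold. Take $a$ from \eqref{eq:H} for $P$ and $b$ from \eqref{eq:F} for $P'$, and set
\begin{equation}
Z(u,v)=\sum_fP(uf)\,b_f(v).
\end{equation}
If $y$ is a single symbol or the empty word, then
\begin{align}
Z(uy,v)&=\sum_{h,f}a_h(u)\,P(yf|h)\,b_f(v)
 &&\text{by \eqref{eq:H}}\nonumber\\
&=\sum_{h,f}a_h(u)\,P'(yf|h)\,b_f(v)
 &&\text{by 1 and 2}\nonumber\\
&=\sum_ha_h(u)\,P'(yv|h)
 &&\text{by \eqref{eq:F}}.
\label{eq:slide}
\end{align}
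The last line involves $y$ and $v$ only through $yv$, so $Z(ux,v)=Z(u,xv)$ for every symbol $x$. Moving the symbols of a word $w$ across the comma one at a time gives $Z(w,\emp)=Z(\emp,w)$. Finally,
\begin{align*}
Z(w,\emp)&=\sum_ha_h(w)=P(w)
 &&\text{by \eqref{eq:slide} and \eqref{eq:H}},\\
Z(\emp,w)&=\sum_fP'(f)\,b_f(w)=P'(w)
 &&\text{by 3 and \eqref{eq:F}},
\end{align*}
where the first line uses $P'(\emp|h)=P(\emp|h)=1$. \hfill$\square$

\medskip

The lists need not be minimal, contain $\emp$, or be closed under prefixes or suffixes. Any choice of the coefficients will do. Since enlarging a sufficient list leaves it sufficient, Thm.~1 of Ref.~\cite{RE} is a special case, as is its extension to comparisons between a QHMM and a GHMM.

\begin{Cor}
\label{cor:RE}
Let each of $\M$ and $\M'$ be an HMM, GHMM, or QHMM over $\X$, with sufficient history wordlists $\Omega_{\rm h},\Omega_{\rm h}'$ and sufficient future wordlists $\Omega_{\rm f},\Omega_{\rm f}'$, respectively. They generate the same process if and only if conditions 1--3 hold with $H=\Omega_{\rm h}\cup\Omega_{\rm h}'$ and $F=\Omega_{\rm f}\cup\Omega_{\rm f}'$.
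\end{Cor}

The corollary is unchanged if one prefers to define conditional probabilities to be zero after an impossible history. Indeed, if $P(h)>0=P'(h)$, then \eqref{eq:F} with $u=h$ and $v=\emp$ supplies an $f\in\Omega_{\rm f}$ with $P(f|h)>0$. Condition 1 therefore fails under that convention too, and the same holds with the models exchanged.

It does matter that both models contribute a list. For independent tosses of a fair coin, $H=F=\{\emp\}$ are both sufficient. A process that tosses the coin once and repeats the outcome forever passes the resulting test.

To obtain a bound on word length, we need sufficient lists of short words. Let $\ell$ be the rank of the \emph{Hankel matrix} $[P(uv)]_{u,v\in\X^*}$. The following facts are classical~\cite{Schutz,CP,Fliess}.

\begin{Prop}
\label{prop:lists}
For a linear model of dimension $n$, we have $\ell\leq n$. Its minimal sufficient history and future wordlists each have $\ell$ words, which can be chosen of length at most $\ell-1$.
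\end{Prop}

{\bf Proof.} The Hankel matrix factors through $V$, since $P(uv)=(\tau A_v)(A_u\sigma_0)$, so $\ell\leq n$. Eq.~\eqref{eq:H} says that the rows indexed by $H$ span all rows, and Eq.~\eqref{eq:F} says the same of the columns indexed by $F$. Minimal lists thus index bases, and have $\ell$ words.

Let $R_k$ be the span of the rows with $|u|\leq k$. A linear relation among rows remains valid when one symbol is appended to all their labels, so $R_{k+1}=R_k$ implies $R_{k+2}=R_{k+1}$. The dimension of $R_k$ starts at one and therefore increases strictly until it reaches $\ell$. Hence the rows with $|u|\leq\ell-1$ contain a basis. For columns, prepend the symbol instead. \hfill$\square$

\begin{Cor}
\label{cor:length}
Two linear models of dimensions $n$ and $n'$ generate the same process if and only if they give equal probabilities to all words of length $n+n'-1$. For two QHMMs, this length is $d^2+d'^2-1$.
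\end{Cor}

Agreement at this length gives agreement at all shorter lengths by marginalization. With the lists of Prop.~\ref{prop:lists}, every word that enters Thm.~\ref{thm:main} has length at most $(n-1)+1+(n'-1)$, so the test is passed. This is the bound of Paz~\cite{Paz}. It implies the lengths stated in Ref.~\cite{RE}, which are $2\max\{n,n'\}-1$ in our notation.

We can now say what the proof of Thm.~\ref{thm:main} leaves out. The reconstruction argument~\cite{FS,Kiefer} must select bases from the wordlists, check that they serve both processes, invert a block of the Hankel matrix, and prove that the resulting model reproduces each process. The direct-sum argument~\cite{Paz,Tzeng,Kiefer} is short and gives Cor.~\ref{cor:length}, but it works with a list computed from the two models jointly. It does not by itself justify a test on lists chosen separately for each model.

The closest statement that we know is Thm.~D.1 of Kocsis, Koenders, Moerman, and Rot~\cite{KKMR}, which refines Ref.~\cite{KR}. It already takes a state cover from one automaton and a characterizing set from the other, so this division of the hypotheses is not ours. It is formulated for automata in a category, requires one automaton to be observable, equips the cover with transitions of its own, and includes the empty word in both sets. Our argument has no counterpart to these ingredients. Once the definitions are written as \eqref{eq:H} and \eqref{eq:F}, it only evaluates one double sum in two ways.\footnote{We know Upper's Thm.~4.3.3 through Ref.~\cite{RE}, and have not compared our argument with the text of his proof. Our comparison with Ref.~\cite{KKMR} rests on its definitions and theorem statements.}

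The calculation itself has precedents. Moving a cut along a word is the idea behind Rivest and Schapire's analysis of counterexamples in automata learning~\cite{RS}. The identity $Z(ux,v)=Z(u,xv)$ is also akin to conjugacy of weighted automata~\cite{BLS}, with $[P(f|h)]$ as the transfer matrix, although we never have to construct the two conjugate automata.

\section{Bounding the quantum memory}
\label{sec:bound}

Having decided which models are equivalent, we may ask how small an equivalent model can be. For completeness, we recover the remaining two theorems of Ref.~\cite{RE}.

\begin{thm}
\label{thm:bound}
If a process has minimal wordlists of size $\ell$, then every QHMM that generates it has memory dimension $d\geq\sqrt{\ell}$.
\end{thm}

{\bf Proof.} Apply Prop.~\ref{prop:lists} with $n=d^2$. \hfill$\square$

\medskip

Among GHMMs, the lower bound $n\geq\ell$ is always attained, by the standard construction of Refs.~\cite{Upper,RE}. Take minimal lists $H$ and $F$ for the same process. Form the matrices $C=[P(f|h)]$ and $C_x=[P(xf|h)]$, with rows indexed by $h$, and the row $p=[P(f)]$. The square matrix $C$ is invertible, because \eqref{eq:F} would extend any relation among its rows to the independent rows $P(\,\cdot\,|h)$. Regard $a(u)$ as a row, and let $\ones$ be the all-ones column. Then \eqref{eq:H} gives
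\begin{equation*}
a(\emp)C=p,\quad a(ux)C=a(u)C_x,\quad a(w)\ones=P(w).
\end{equation*}
With $B^{(x)}=C_xC^{-1}$, it follows that
\begin{equation}
P(x_1\cdots x_L)=pC^{-1}B^{(x_1)}\cdots B^{(x_L)}\ones .
\end{equation}
Eq.~\eqref{eq:F} gives $Cb(\emp)=\ones$ and $C_xb(\emp)=[P(x|h)]_h$, so $\sum_xB^{(x)}\ones=\ones$. This is therefore a GHMM of dimension $\ell$. If the basis rows and columns are selected greedily, in order of length and then alphabetically, it depends only on the process and is canonical.

For QHMMs, the bound may or may not be attained.

\begin{thm}
\label{thm:tight}
For every $d\geq1$, there is a process with $\ell=d^2$ whose smallest QHMM has memory dimension $d$. For every $m\geq2$, there is a process with $\ell=m$ whose smallest QHMM has memory dimension $m$.
\end{thm}

{\bf Proof.} The two families, on alphabets of sizes $d^2$ and $m$, are constructed and verified in App.~\ref{app:examples}. \hfill$\square$

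\section{Conclusion}

A sufficient history list lets one model express any past through finitely many histories. A sufficient future list lets the other express any future through finitely many continuations. The wordlist test says that the models agree where these two expansions meet, with or without a symbol in between. That symbol can then be assigned to either side, and so a whole word can be handed from one model to the other.

The proof of Thm.~\ref{thm:main} uses nothing about the models beyond \eqref{eq:H} and \eqref{eq:F}, which explains why classical, quantum, and post-quantum generators obey the same test. Their dimension enters only afterwards, in bounding the size of the lists and the length of their words.

\appendix

\section{Examples}
\label{app:examples}

\subsection{Example: The bound is attained}

We use the informationally complete measurement of Caves, Fuchs, and Schack~\cite{CFS}. Let $\Pi_1,\ldots,\Pi_{d^2}$ be the projectors onto the vectors
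\begin{equation*}
|j\rangle,\qquad
\frac{|j\rangle+|k\rangle}{\sqrt2},\qquad
\frac{|j\rangle+i|k\rangle}{\sqrt2}\qquad(j<k).
\end{equation*}
They form a basis of the Hermitian $d\times d$ matrices, and their sum satisfies $G\geq I$. The operators $E_x=G^{-1/2}\Pi_xG^{-1/2}$ are thus positive semidefinite, are linearly independent, and sum to $I$.

Define a QHMM by $\sigma_0=I/d$ and $A_x(\rho)=\sqrt{E_x}\,\rho\sqrt{E_x}$. For single symbols $x$ and $y$,
\begin{equation}
P(xy)=\tr(E_xE_y)/d .
\end{equation}
Up to the factor $1/d$, this block of the Hankel matrix is the Gram matrix of $d^2$ independent operators, so $\ell\geq d^2$. Thm.~\ref{thm:bound} then shows that $\ell=d^2$ and that no smaller QHMM exists.

\subsection{Example: The bound is not attained}

Let $\X=\mathbb{Z}_m$. Draw the first symbol uniformly, and let each later symbol exceed its predecessor by one. This process has an $m$-state HMM, and its Hankel matrix contains the invertible block $P(xy)=\delta_{y,x+1}/m$. Hence $\ell=m$. It also has a QHMM of memory dimension $m$, with $\sigma_0=I/m$ and Kraus operators $K_x=|x+1\rangle\langle x|$.

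Now take any QHMM of this process, of memory dimension $d$, and put $E_x=\sum_kK_{xk}^\dagger K_{xk}$. The normalized memory state $\rho$ after a first symbol $x-1$ emits $x$ with certainty. Since $\rho\leq I$, we get $\tr E_x\geq\tr(E_x\rho)=1$. Summing over $x$ gives $d=\tr I\geq m$.

\end{document}
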